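# Exact Termination of Frank-Wolfe for Densest k-Subgraph Mining with Integer Diagonal Loading Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest k-Subgraph (DkS) problem has a tight continuous relaxation via diagonal loading, on which the Frank-Wolfe algorithm has been observed to reach integral solutions quickly. We ask whether one can tell from the graph that the algorithm will stop. We prove that this is undecidable for unweighted simple graphs. The result holds for every integer loading λ ≥ 1, including the recommended λ = 1, with the standard initialization and step size, exact arithmetic, and ties broken by index. From a counter machine we construct a graph on which the algorithm stops at a k-clique if the machine halts. Otherwise it runs forever below any prescribed fraction of the optimum. Hence the length of terminating runs has no computable bound.

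## Introduction

DkS asks for k vertices of a graph that induce as many edges as possible. Lu, Sidiropoulos, and Konar (2025) add λI to the adjacency matrix, relax the size constraint to its convex hull, and apply the Frank-Wolfe algorithm. Their experiments favor λ = 1, partly because it encourages convergence to integral points.

It is natural to expect the length of such a run to be bounded in terms of the graph size. Local search by vertex swaps stops within k²/2 improvements, and Frank-Wolfe also increases the objective at every step. We show that no computable bound exists, because Frank-Wolfe can carry out an arbitrary computation while its objective increases.

**Related Work:** The closest work is (Lu, Sidiropoulos, and Konar 2026). It asks why the algorithm is observed to reach integral points, and proves finite termination for a variant with escape steps and non-integer λ > 1. For non-convex Frank-Wolfe, Lacoste-Julien (2016) bounds the time to approximate stationarity. Known negative results include polynomial lower bounds on the rate (Halbey et al. 2026) and non-convergent iterates (Bolte, Combettes, and Pauwels 2024).

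Predicting the output of the simplex method with Dantzig's rule is PSPACE-complete (Fearnley and Savani 2015). Fictitious play can take exponential time in potential games (Panageas et al. 2023). Symmetric Hopfield networks can simulate bounded-memory computations using a clock (Šíma and Orponen 2003). Undecidability is known for systems that need not increase a potential, such as piecewise affine maps (Koiran, Cosnard, and Garzon 1994) and replicator dynamics in general games (Andrade, Frongillo, and Piliouras 2023).

We use the interpretation of Frank-Wolfe as herding, which repeatedly selects the largest score and adds a matrix column to the scores (Bach, Lacoste-Julien, and Obozinski 2012). With an asymmetric matrix and exact unit steps, this is essentially ais523's Turing-complete "Waterfall Model". In our setting the matrix must be symmetric, and the algorithm dictates the step lengths.

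**Contributions:**

- We simulate counter machines using the partial derivatives of one quadratic function, with step lengths chosen adversarially in [1/2, 2].
- We show that the order in which Frank-Wolfe visits a family of vertex blocks is a memory, and that the adaptive step size corrects its errors.
- We combine these to prove undecidability of exact termination for integer λ ≥ 1. To our knowledge, this is the first undecidability result for Frank-Wolfe on a quadratic program.

**Notation:** $e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_H$ is the indicator of $H$. Norms are Euclidean or spectral, and $\partial_a$ is the partial derivative in coordinate $a$.

## Problem Formulation

Let $A$ be the adjacency matrix of a simple graph on $n$ vertices. The relaxation is

$$\max\ f(x)=x^\top(A+\lambda I)x\quad\text{s.t.}\quad x\in[0,1]^n,\ \ \mathbf 1^\top x=k. \tag{1}$$

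Algorithm 1 of (Lu, Sidiropoulos, and Konar 2025) starts at $x^0=(k/n)\mathbf 1$. At iteration $t$ it computes $g^t=(A+\lambda I)x^t$ and the indicator $s^t$ of the $k$ largest entries of $g^t$. It then sets $d^t=s^t-x^t$ and $x^{t+1}=x^t+\gamma^td^t$. With $L=\|A+\lambda I\|$, the step size is

$$\text{Option I: }\ \gamma^t=\min\Big\{1,\frac{(g^t)^\top d^t}{L\|d^t\|^2}\Big\},\qquad \text{Option II: }\ \gamma^t=\min\Big\{1,\frac{(g^t)^\top d^t}{2kL}\Big\}.$$

Option I is the default. The algorithm *stops* when $(g^t)^\top d^t=0$, that is, at a stationary point. The *rounding* of $x^t$ is the indicator of its $k$ largest entries. Throughout, arithmetic is exact and ties favor smaller indices.

For $\lambda\ge1$, every feasible point has $f(x)\le k^2+(\lambda-1)k$. Hence the indicator of a $k$-clique is a global maximizer.

A two-counter machine is a finite program that increments, decrements, and tests for zero two nonnegative integers. Halting is undecidable, even for one fixed program with varying input (Minsky 1967).

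**Theorem 1.** *Fix an integer $\lambda\ge1$, a rational $\alpha\in(0,1)$, and either step-size option. From a two-counter machine and its input, one can compute an unweighted simple graph, an integer $k$, and a $k$-clique $H$ with the following properties.*

*(a) If the machine halts, then $x^t\to\mathbf 1_H$. With Option I, the algorithm stops at $\mathbf 1_H$ after finitely many iterations.*

*(b) Otherwise the algorithm never stops, and every iterate and its rounding have objective at most $\alpha f(\mathbf 1_H)$.*

## Proposed Construction

**Reduction to the Simplex:** Let $M$ be a symmetric $B\times B$ matrix. Starting from $\bar x=\mathbf 1/B$, select the first index $s$ maximizing $(M\bar x)_s$ and update

$$\bar x\leftarrow\bar x+\gamma(e_s-\bar x),\qquad \gamma=\min\Big\{1,\frac{(e_s-\bar x)^\top M\bar x}{\|M\|\,\nu_s}\Big\}. \tag{2}$$

Here $\nu_s=\|e_s-\bar x\|^2$ for Option I and $\nu_s=2$ for Option II.

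**Lemma 2.** *Let $M$ have positive rational entries, with $M_{hh}$ larger than every other entry. One can construct a graph with $B$ blocks of $k$ vertices, in which block $h$ is a clique $H$, such that the Frank-Wolfe iterates are constant on blocks and their block values follow (2). For block-constant $x$,*

$$f(x)/f(\mathbf 1_H)=\bar x^\top M\bar x/M_{hh}.$$

*If $h$ is ever selected with a positive step, then $\bar x\to e_h$. With Option I this takes finitely many steps.*

*Proof.* Scaling $M$ does not change (2). Make its entries even integers at least $\lambda$, with $M_{hh}$ exceeding the others by at least $\lambda$. Put $k=M_{hh}+1-\lambda$.

Join blocks $a\ne b$ by an $M_{ab}$-regular bipartite graph. Inside block $b$, place an $(M_{bb}-\lambda)$-regular graph. It exists because this degree is at most $k-1$ and either it or $k$ is even. Number the vertices block by block.

For block-constant $x$, the vector $(A+\lambda I)x$ equals $(M\bar x)_b$ on block $b$, so the algorithm selects a whole block. The positive Perron vector of $M$ lifts to one of $A+\lambda I$, giving $L=\|M\|$. This proves (2) and the objective formula.

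Suppose $h$ is selected with a positive step. The affine functions $(M\bar x)_h-(M\bar x)_b$, $b\ne h$, are nonnegative before that step and positive at $e_h$. They are therefore at least some $\eta>0$ on the segment from the next iterate to $e_h$. Thus $h$ is selected from then on.

With $r=1-\bar x_h$, the numerator in (2) is at least $\eta r$, and $\|e_h-\bar x\|^2\le2r^2$. Each step multiplies $r$ by $1-\gamma$, so $r\to0$ under either option. Option I has $\gamma\ge\min\{1,\eta/(2\|M\|r)\}$, which eventually equals 1. □

**Computing with a Quadratic:** A *quadratic automaton* is a finite directed multigraph of states and transitions, with a start state and a rational quadratic polynomial $\Psi$. The polynomial has one variable $w_a$ for each transition $a$.

A *run* starts with $w=0$. At each step it takes a transition $a$ leaving the current state such that $\partial_a\Psi(w)$ is within 1 of the maximum over those transitions. It then adds an arbitrary *weight* in $[1/2,2]$ to $w_a$. A maximal run continues until it takes a distinguished transition $h$, or forever.

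**Lemma 3.** *From a two-counter machine and its input, one can compute a quadratic automaton without loops such that, for $K=2\cdot10^6$:*

*(i) At every moment of every run, $\partial_a\Psi\le K$ for all $a$, and $\partial_a\Psi\ge-K$ for some $a$ leaving the current state.*

*(ii) A maximal run takes $h$ if and only if the machine halts.*

*The multigraph does not depend on the input.*

*Proof.* See Appendix A. □

Property (i) will let us use a small multiple of $\Psi$ to choose among transitions, although the stored counters are unbounded.

**Storing the State:** Let $N\ge5$ be odd, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. Represent a queue of $N$ *clock blocks*, with ranks $0,\dots,N-1$, by

$$z_i=\frac{\operatorname{rank}(i)}{N}-\zeta,\qquad \zeta=\frac{N-1}{2N}.$$

The head $s$ of the queue has $-z_s=\zeta$, which exceeds every other $-z_i$ by at least $1/N$. Adding $\Pi e_s$ moves it to the back. Repeating this gives an *orbit* of $N$ queue vectors.

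We assign an orbit to each state $p$. Let $p^-$ and $p^+$ be its vectors in which block 1 is first and last, respectively. For a transition $a$ from $p$ to $q$, put $z_a=p^-$ and $v_a=q^+-p^-$.

**Lemma 4.** *One can compute $N$ and pairwise disjoint orbits such that $v_a^\top(z-z_a)>0$ for every transition $a$ and every vector $z\ne z_a$ in these orbits.*

*Proof.* All queue vectors have squared norm $\sigma=(N^2-1)/(12N)$. Two vectors $j$ steps apart in an orbit have squared distance $j(N-j)/N\le3\sigma$. Their inner product is therefore at least $-\sigma/2$.

Generate the orbits from independent uniformly random queues. An inner product between vectors of different orbits has mean zero, and a transposition changes it by at most 1. By Azuma's inequality for permutations, its absolute value exceeds $\sigma/5$ with probability $e^{-\Omega(N)}$. For large $N$, a union bound gives orbits for which this never occurs. Exhaustive search finds them.

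Let $a$ lead from $p$ to $q\ne p$. If $z$ lies outside the orbit of $p$, then

$$v_a^\top z\ge-\sigma/2-\sigma/5>\sigma/5-\sigma\ge v_a^\top p^-.$$

Otherwise $z-p^-=\Pi\mathbf 1_S$, where $S$ is a nonempty proper initial segment of the queue $p^-$. This queue gives $S$ the smallest possible ranks, whereas $q^+$ gives block $1\in S$ the largest rank. Hence $v_a^\top\mathbf 1_S>0$. □

**The Matrix:** We use the $N$ clock blocks, one block for each transition, and $m=\lceil4/\alpha\rceil\ge5$ *ballast blocks*, which will never be selected. Let $B$ be the total number of blocks. Clock and transition blocks are called *active*.

Choose a large integer $\mu$, and then a small rational $\delta>0$. Put $W=\delta^{-2}$. For Option I, define

$$\chi=\frac{N-1}{N+1},\qquad \nu(T)=1-\frac1N+\Big(\frac{BW}{T}\Big)^2\Big(\frac1N-\frac1B\Big).$$

For Option II, put $\chi=1$ and $\nu(T)=2$.

Let $w$ be indexed by active blocks. With $i$ ranging over clocks and $a$ over transitions, set

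$$z=z^0+\sum_iw_i\Pi e_i+\frac1\chi\sum_aw_av_a,\qquad u=3N+\sum_aw_a-\delta^4\sum_iw_i,$$

$$\Phi(w)=-\frac{\|z\|^2}{2}-\frac{u^2}{2}+\sum_a\Big(\zeta+\frac{v_a^\top z_a}{\chi}\Big)w_a+\delta\Psi+\frac{m\mu}{4}w_h^2+\text{const}. \tag{3}$$

The vector $z$ stores the state, and the timer $u$ makes transitions rare. Choose the constant so that $\Phi(w)=b^\top w+\frac12w^\top Qw$. The matrix $Q$ does not depend on $z^0$, which is specified below.

For $y\in\mathbb R^B$, let $T=\mathbf 1^\top y$, and let $\pi$ be the mean of its ballast coordinates. Let $w$ be its active part minus $\pi\mathbf 1$. Define symmetric matrices $M_0$ and $M$ by

$$y^\top M_0y=\mu T^2+w^\top Qw,\qquad y^\top My=y^\top M_0y+\frac{2\pi}{W}\,(b^\top w-DT). \tag{4}$$

To specify $D$ and $z^0$, take a rational $L_0$ within $\delta^2$ of $\|M_0\|$. With $p_0$ the start state, put

$$D=L_0\nu(\infty)-\zeta,\qquad \bar c(T)=\frac{D}{L_0\nu(T)-\zeta},\qquad z^0=\bar c(BW)\,p_0^-.$$

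Since $M_0\mathbf 1=\mu B\mathbf 1$, we have $D\ge\mu$ and $\bar c(T)\in[1/2,1]$ for $T\ge BW$.

The contribution of $\mu$ to $M_0$ is $\mu\mathbf 1\mathbf 1^\top+\frac{m\mu}{2}\omega\omega^\top$, where $\omega=e_h-\mathbf 1_{\rm ballast}/m$. The rest of $M_0$ is bounded independently of $\mu$ and $\delta$. Also, $M-M_0=O(\delta^2)$ for fixed $\mu$. Thus, for large $\mu$ and then small $\delta$,

$$M_{hh}\ge m\mu/2,\qquad\text{and all other entries of }M\text{ lie in }(0,2\mu). \tag{5}$$

Write the iterates of (2) as $\bar x=y/T$, starting from $y=W\mathbf 1$. A step with $\gamma<1$ adds the *weight* $c=\gamma T/(1-\gamma)$ to $y_s$. Until a ballast block is selected, $\pi=W$ and $w$ records the accumulated weights.

**Lemma 5.** *One can compute $\mu$ and $\delta$ such that (5) holds and, up to and including the first selection of $h$:*

*(i) No ballast block is selected, and every step has weight in $[1/3,2]$.*

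*(ii) Before each step, $\bar x^\top M\bar x<\mu$.*

*(iii) The selected transition blocks, with their weights, form a maximal run of the automaton.*

*Proof.* See Appendix B. □

*Proof of Theorem 1.* Apply Lemma 2 to $M$, listing a clock block first. By Lemmas 3 and 5, block $h$ is selected if and only if the machine halts. In that case Lemma 2 gives (a).

Otherwise all steps are positive, so the algorithm never stops. Every iterate has objective ratio less than $\mu/M_{hh}\le2/m$. Its rounding is a whole block other than $h$, because $y_h$ stays at $W$. By (5), the rounding has ratio at most $4/m\le\alpha$. □

## Computational Complexity

**Corollary 6.** *Fix an integer $\lambda\ge1$.*

1. *It is undecidable whether Option I stops on a given graph and $k$.*
2. *No computable function of $n$ bounds the lengths of its terminating runs.*
3. *Fix either option, a rational $\alpha\in(0,1)$, and any algorithm that chooses a cutoff iteration for every instance. On some instance the iterates converge to a global maximizer, but the cutoff iterate and its rounding have at most $\alpha$ times the optimal value.*
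4. *There is a fixed dimension $B$ in which termination of (2) with Option I is undecidable for rational symmetric $M$.*

*Proof.* The first claim follows from Theorem 1. The iterates are algebraic numbers, so any finite part of a run can be computed exactly. A computable bound in the second claim would therefore decide halting.

If the third claim failed, we could decide halting by testing whether the cutoff iterate or its rounding has value above $\alpha f(\mathbf 1_H)$.

For the fourth claim, fix a program with undecidable halting and take $\alpha=1/2$. The numbers $N$ and $B$ do not depend on its input. □

## Conclusion

For integer loading λ ≥ 1, Frank-Wolfe on the DkS relaxation can simulate an arbitrary computation before finding a clique. The graphs are very large, and the result does not contradict fast convergence on real networks. It shows that no computable iteration cap or tolerance guarantees a constant fraction of the value that the exact algorithm eventually attains.

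The proof absorbs λ into vertex degrees and uses a fixed tie-breaking order. Non-integer loading and arbitrary tie-breaking remain open.

## Appendix A: Proof of Lemma 3

**Registers:** We use eight registers, indexed cyclically by $\tau=1,\dots,8$. Each transition has a bias $\beta_a$, which is zero unless specified. It is either a *probe* of one register or a *move* with a vector $\ell_a\in\mathbb Q^8$ whose entries sum to zero. Define

$$X=\sum_{\text{moves }a}w_a\ell_a,\qquad Y_\tau=10\tau+\sum_{\text{probes }a\text{ of }\tau}w_a,\qquad R_\tau=X_\tau+\sum_{\rho\ne\tau}Y_\rho,$$

$$\Psi=-X^\top Y-\sum_{\rho<\tau}Y_\rho Y_\tau+\sum_a\beta_aw_a.$$

The content of register $\tau$ is $R_\tau$. A move has derivative $\beta_a-\ell_a^\top Y$, and with weight $c$ it adds $c\ell_a$ to $R$. A probe of $\tau$ has derivative $\beta_a-R_\tau$. It adds $c$ to $Y_\tau$ and to every register other than $\tau$.

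To keep the derivatives of moves bounded, we must probe all registers about equally. We track this through $G_\tau=Y_\tau-Y_{\tau-1}-10$, whose sum is always $-80$.

**Rounds:** A round consists of an optional test followed by stages $1,\dots,8$. The outcome of the test determines a rational column-stochastic $4\times4$ matrix $P$ and the next round. Each outcome has its own eight stage states.

Stage $\tau$ has three transitions:

- A looping move, called a *drain*, with vector $(p_\tau-e_\tau)/2000$. Here $p_\tau=e_{\tau+4}$ for $\tau\le4$. For $\tau>4$, it is column $\tau-4$ of $P$, placed in the first four coordinates.
- A looping probe of $\tau$.
- An *exit* move with vector $e_{\tau-1}-e_\tau$ and bias $-10$. Its derivative is $G_\tau$.

There are two kinds of test state, both acting on registers among the first four:

- A *threshold test* of $i$ offers a probe of $i$ with bias $10^6$ (outcome "low") and a zero move (outcome "high").
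- A *comparison* of $i$ and $j$ offers a looping drain with vector $(e_{i+4}-e_i+e_{j+4}-e_j)/2000$. Its two outcomes are probes of $i$ and of $j$.

Outcome "low" implies $R_i\le10^6+1$, and "high" implies $R_i\ge10^6-1$. A comparison drain preserves $R_i-R_j$. Hence outcome $i$ implies that $R_i\le R_j+1$ held at the start of the comparison.

The halting state has one transition, a zero move $h$ to the start state.

**Invariants:** We prove by induction that:

1. Always $R_\tau\ge-5$ and $|G_\tau|\le150$.
2. Stage $\tau$ ends, with $R_\tau\in[-3,2]$ and $G_\tau\in[-2,6]$ just before its exit.
3. The probes in each stage have total weight in $[22,142]$.

The first invariant gives $|Y_\rho-Y_\tau|\le640$, so every drain has derivative in $[-1,1]$. A drain can therefore be taken only when each register it decreases is at least $-2$. It leaves those registers at least $-3$. In particular, every comparison ends.

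Consider the start of stage $\tau$. For $\rho\ne\tau$, only one test probe can have changed $G_\rho$ since stage $\rho$ last ended. If that stage has not yet occurred, the same holds relative to the initial value $G_\rho=0$. Thus $|G_\rho|\le8$, and $G_\tau\in[-136,-24]$.

Also $R_\tau\ge-3$. It is positive initially, the preceding stage adds at least 22 to it, and a comparison cannot take it below $-3$.

Before the exit, $R_\tau$ changes only through drains, so it decreases but stays at least $-3$. A probe requires $R_\tau\le2$ and $G_\tau\le1-R_\tau\le4$. The exit requires $G_\tau\ge-2$. Hence there are finitely many drains and probes, including at least one probe. This proves the second and third invariants.

The exit lowers $R_\tau$ by at most 2, and the stage lowers $G_{\tau+1}$ by at most 142. So the first invariant persists. These bounds give property (i), since every state offers a drain or a zero move.

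**Effect of a Round:** Let $r=(R_1,\dots,R_4)$ at the start of a round. The other four registers then lie in $[-5,430]$. During the round, probes and exits change each register by less than 1200 in total.

By the second invariant, the amount drained from register $i\le4$ is within 1203 of $r_i$. The amount drained from register $i+4$ is then within 3000 of $r_i$. Consequently, the next round starts with

$$r'=Pr+e,\qquad\|e\|_\infty\le E:=2\cdot10^4. \tag{6}$$

Moves preserve $\sum_\tau R_\tau$, while probes increase it. By the third invariant, $\mathbf 1^\top r\to\infty$ along every infinite run.

**The Program:** Write $r=(U,V_1,V_2,Z)$. Counter values $n_1,n_2$ are represented by ideal contents satisfying

$$\tilde V_i=2\cdot4^{-n_i}\tilde U.$$

A *restart* uses a rank-one $P$ that distributes all content among $U,V_1,V_2$ in the proportions representing the input. It then goes to the machine's first instruction. The first round is a restart.

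Every other round multiplies each of $U,V_1,V_2$ by $1/2$ or $1/8$. It sends the remainder to $Z$ and keeps the content of $Z$ there.

- To increment counter $i$, use $1/8$ for $V_i$ and $1/2$ for the other two.
- To decrement counter $i$, exchange these factors.
- To test counter $i$, first apply a threshold test to $V_i$, restarting on "low". On "high", compare $V_i$ with $U$ in the next round, and report zero if the outcome is the probe of $U$. Unless a restart occurs, both rounds use $1/2$ for all three registers.

The ideal contents are set by each restart and then updated without the error in (6). Since all factors are at most $1/2$, the actual contents stay within $2E$ of them.

At a comparison, the preceding "high" outcome gives $\tilde V_i\ge(10^6-1-2E)/2>4\cdot10^5$. If $n_i=0$, then $\tilde V_i=2\tilde U$. Otherwise $\tilde V_i\le\tilde U/2$. In both cases $|\tilde V_i-\tilde U|>4E+1$, so the comparison is correct.

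Thus every attempt between restarts follows the true computation, and $h$ is taken only if the machine halts. Conversely, suppose it halts. Then attempts have a bounded number of rounds, and one that starts with enough total content never meets "low". In an infinite run the total would tend to infinity, so every maximal run takes $h$.

Finally, remove loops by keeping two copies of every non-halting state and letting transitions between such states switch copies. Let $\Psi$ depend on the sum of the weights of the two copies of each transition. All derivatives are unchanged. The input affects only the restart matrix. □

## Appendix B: Proof of Lemma 5

Constants in $O(\cdot)$ may depend on the automaton, its orbits, $m$, and $\mu$, but not on $\delta$ or the iteration. They come from explicit estimates and are computable. So the required choices of $\mu$ and $\delta$ are computable too.

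**Scores:** Suppose neither $h$ nor a ballast block has been selected. Call $S_s=(My)_s-\mu T+D$ the *score* of block $s$. The algorithm selects a largest score. Differentiating (4) gives $S_s=\partial_s\Phi$ for active blocks, and so

$$S_i=-z_i+\delta^4u,\qquad S_a=\zeta-\frac{v_a^\top(z-z_a)}{\chi}-u+\delta\,\partial_a\Psi, \tag{7}$$

$$S_{\rm ballast}=\frac{b^\top w-DT}{mW}-\frac1m\sum_{s\text{ active}}S_s. \tag{8}$$

Since $y^\top My=\mu T^2+2\Phi-2DT$, we also have

$$\bar x^\top M\bar x=\mu-\frac2T\Big(D-\frac\Phi T\Big),\qquad T(e_s-\bar x)^\top M\bar x=D+S_s-\frac{2\Phi}{T}. \tag{9}$$

We track a queue vector $z^*$, initially $p_0^-$, and write $z=\bar c(T)z^*+\xi$. Call a moment *regular* if:

- neither $h$ nor a ballast block has been selected;
- the selected transitions form a run, and $z^*$ lies in the orbit of its current state;
- $\|\xi\|\le1$ and $-1\le u\le3N$.

**Estimates at Regular Moments:** Let $j$ be the number of transitions taken. From $u\le3N$ we get $j\le2\delta^4T$. Together with $T\ge BW$, this gives $1+j\le3T/W$.

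By Lemma 3(i), each transition changes $\Psi$ by $O(1)$. Hence $\Phi=O(1+j)$ and $\Phi/T=O(\delta^2)$. Now (9) gives $\bar x^\top M\bar x<\mu$.

By (7), $\|b\|_\infty\le C$ and $|\sum_{s\text{ active}}S_s|\le C(1+j)$, for a constant $C$ independent of both $\mu$ and $\delta$. Then (8) is at most $(4C-D)T/(mW)$. Choosing $\mu>4C$ makes every ballast score negative.

The transition coordinates of $w$ are $O(j)$. Since $z$ is bounded, its clock coordinates differ from one another by $O(1+j)$. Thus, with $\rho=BW/T$,

$$\bar x=\rho\,\frac{\mathbf 1}{B}+(1-\rho)\frac{\mathbf 1_{\rm clock}}{N}+O(\delta^2).$$

It follows that $\nu_i=\nu(T)+O(\delta^2)$ for clock blocks. If $T\ge\delta^{-4}$, then also $\nu_a=\nu(\infty)/\chi+O(\delta^2)$ for transition blocks.

The largest score is $O(1)$, so $\gamma=O(1/T)<1$. Using $\|M\|=L_0+O(\delta^2)$, the selected block receives weight

$$c=\frac{D+S_s}{L_0\nu_s}+O(\delta^2). \tag{10}$$

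**Clock Steps Correct Errors:** Suppose the selected block $s$ is the head of $z^*$. Put $\kappa=1/(L_0\nu(T))\in[1/(2L_0),1]$. Equations (7) and (10) give

$$c=\bar c(T)-\kappa\xi_s+O(\delta^2).$$

Advance $z^*$ to $z^*+\Pi e_s$. Since $\bar c(T)$ changes by $O(\delta^2)$ in one step,

$$\xi\leftarrow\xi-\kappa\xi_s\Pi e_s+O(\delta^2). \tag{11}$$

Without the last term, this linear map on $\mathbf 1^\perp$ decreases $\|\xi\|^2$ by at least $\kappa\xi_s^2$. In $N$ consecutive such steps, each coordinate is read once. Let the values read be $\eta_1,\dots,\eta_N$. Every initial coordinate has absolute value at most $\sum_l|\eta_l|$, so the initial squared norm is at most $N^2\sum_l\eta_l^2$.

The product of the $N$ linear maps therefore has norm at most

$$\theta=\Big(1-\frac1{2L_0N^2}\Big)^{1/2},$$

which is bounded away from 1 independently of $\delta$. After $l$ consecutive steps of the form (11),

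$$\|\xi\|\le\theta^{\lfloor l/N\rfloor}\|\xi_{\rm initial}\|+O(\delta^2). \tag{12}$$

**One Transition:** Call a regular moment *fresh* if $\|\xi\|\le\sqrt\delta$ and $u\ge1/3$. The initial moment is fresh. We show that a fresh moment is followed by finitely many clock steps and then one legal transition. Unless that transition is $h$, the next moment is fresh.

While only clocks are selected and $u\ge-1$, induction with (12) gives $\|\xi\|=O(\sqrt\delta)$. These moments are regular. The head of $z^*$ is the unique best clock, and its score $\bar c(T)\zeta+O(\sqrt\delta)$ is positive, so no ballast block wins. Each clock weight lies in $[1/3,2]$, and each step lowers $u$ by between $\delta^4/3$ and $2\delta^4$.

If $u\ge3N-1$, no transition wins. Indeed, queue vectors have norm at most $\sqrt{N/12}$ and $\chi\ge2/3$, so (7) gives $S_a\le2N-u<0$.

If $u<3N-1$, then $T>\delta^{-4}$ and $\bar c(T)=1+O(\delta^2)$. Hence

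$$S_a-\max_iS_i=-\frac{v_a^\top(z^*-z_a)}{\chi}-u+\delta\,\partial_a\Psi+O(\|\xi\|+\delta^2). \tag{13}$$

By Lemmas 3(i) and 4, this is negative while $u>1/4$. Reaching $u\le1/4$ takes at least $1/(24\delta^4)$ clock steps. By then (12) gives $\|\xi\|=O(\delta^2)$.

Some transition leaving the current state $p$ has $\partial_a\Psi\ge-K$. If $u\le-(K+\frac12)\delta$, it beats every clock when $z^*=p^-$, which happens once every $N$ steps. So a transition is selected before $u$ falls below $-(K+1)\delta$.

At that moment $-u+\delta\,\partial_a\Psi\le(2K+1)\delta$ for every $a$. The finitely many positive quantities in Lemma 4 have a minimum independent of $\delta$. By (13), the selected transition $a$ must therefore satisfy $z_a=z^*$. Thus it leaves $p$, and $z^*=p^-$.

Comparing (13) among the transitions leaving $p$ shows that $\partial_a\Psi$ is within $O(\delta)<1$ of their maximum. Moreover $S_a=\zeta+O(\delta)$, so (10) gives

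$$c=\chi+O(\delta)\in[1/2,2].$$

This is a legal step of the run.

If $a\ne h$ leads to state $q$, the step changes $z$ to $p^-+v_a+O(\delta)=q^++O(\delta)$. It leaves $u\in[1/3,3]$. With $z^*=q^+$, the new moment is fresh for small $\delta$. Induction over the transitions proves all three claims. □
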